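# Near-capacity Online Wireless Scheduling with Per-job Worst-case Delay and Non-uniform Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single link, earliest-deadline-first scheduling meets all deadlines whenever any schedule can. For interfering links, existing near-optimal policies with worst-case delay bounds tie all jobs to a common timescale. In this paper, each job receives a bound on its own timescale.

We consider a single-hop network with $n$ links and a $\chi$-colorable interference graph, in which packets of different jobs may be interleaved. We give an online algorithm that computes one nearly maximum-weight independent set per slot. If a clairvoyant scheduler can meet all deadlines with a fraction $1-\varepsilon$ of the capacity, the algorithm delivers every job within $O(\chi\varepsilon^{-2}\log(n/\varepsilon))$ times its own deadline. This factor is independent of the number of jobs, their sizes and the spread of their deadlines.

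The order is optimal in the worst case: for $\varepsilon\le1/128$, $\chi\ge4$ and $n\ge(\chi/\varepsilon)^{12}$, some graph forces a factor $\Omega(\chi\varepsilon^{-2}\log n)$ on every online scheduler. We also give a CSMA version, which needs network-wide aggregates, long super slots and a small drop probability, and a rate control scheme for overloaded traffic with bounded per-packet values.

## I. Introduction

A wireless scheduler is judged by the load it carries, the delay it imposes and the cost of its decisions. Maximum-weight scheduling [1] and CSMA protocols [2], [3] carry every load inside the capacity region. Their guarantees concern long-run averages, whereas many applications attach a deadline to each job.

Li and Vaidya [4] sought near-optimal throughput together with worst-case delay bounds, on general topologies, for jobs as different as a text update and a video clip. Their protocol allows a separate deadline for each job type. However, it approaches the optimum only when a control parameter grows far beyond the largest job size, and the delay bounds of all types grow with that parameter. The text update must then tolerate the timescale of the video.

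On one link there is no such coupling, because earliest-deadline-first meets every feasible set of deadlines [5]. We ask how much of this property survives interference:

*Suppose a scheduler that knows the future can meet all deadlines at load $1-\varepsilon$. Can an online scheduler deliver every job within $\Gamma$ times its own deadline, where $\Gamma$ depends only on the network and on $\varepsilon$?*

Two simple approaches fall short. Rotating among the color classes of the interference graph can lose a factor $\chi$ in load. Running a separate scheduler for each range of deadlines divides the capacity among the ranges, whose number is unbounded. Near capacity, jobs with long deadlines must be sent concurrently with suitable urgent jobs, and those may not have arrived yet.

We answer the question affirmatively and determine the worst-case order of $\Gamma$. Our contributions are the following.

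▷ For every interference graph, with interleaved packets, a deterministic online algorithm achieves $\Gamma=O(\chi\varepsilon^{-2}\log(n/\varepsilon))$. It drops nothing and makes no statistical assumption on the traffic (Theorem 1).

▷ For $\varepsilon\le1/128$, $\chi\ge4$ and $n\ge(\chi/\varepsilon)^{12}$, some graph requires $\Gamma=\Omega(\chi\varepsilon^{-2}\log n)$, even with unlimited computation. The bounds match in all three parameters (Theorem 2).

▷ A CSMA version sends each job in consecutive slots and does not assume time-scale separation. It uses network-wide aggregates and drops each job with a prescribed small probability. It also adds to each deadline a super slot, which may be exponentially long (Theorem 3).

▷ For arbitrary traffic with per-packet values in $[1,\nu^{max}]$, rate control earns a fraction $1-\varepsilon$ of the clairvoyant value. Every admitted job with deadline $D$ is delivered within $O(\chi\varepsilon^{-2}\log(1+\nu^{max}))\cdot(D+1/\varepsilon)$ slots (Theorem 4).

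Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the algorithm, Sec. V analyzes it and Sec. VI concludes. Proofs not given in Sec. V are in the appendices.

## II. Related Work

The delay of CSMA has been reduced with virtual channels [6] and with updates based on past schedules [7]. These works treat head-of-line or steady-state delay. Shah *et al.* [8] show that high throughput with low delay is computationally hard on general topologies.

Neely [9] obtains worst-case delay bounds from a persistent-service virtual queue. Li and Vaidya [4] combine this queue with CSMA and with super slots, a device also used in [10]. They assume i.i.d. arrivals and time-scale separation. For arbitrary traffic, Neely [11] competes with a policy that looks ahead for a fixed number of slots, and Lim *et al.* [12] prove that maximum-weight scheduling is stable against an adversary. In both cases one window length governs all the traffic.

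Work on real-time wireless traffic keeps deadlines exact. Tsanikidis and Ghaderi [13] guarantee a fraction of the achievable delivery ratios, and Jones and Modiano [14] construct schedules for given flows. We instead relax each deadline by a factor and require every job to be delivered.

The closest results come from online machine scheduling. Chekuri and Moseley [15] call $\Gamma$ the *delay factor* and obtain a competitive ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$ on identical machines. Anand *et al.* [16] obtain a constant ratio for maximum weighted flow time on related machines with extra speed, and rule it out for unrelated machines. Jahanjou *et al.* [17] handle a common response-time bound online on a switch, with a constant factor of extra capacity, and handle distinct deadlines offline. Results for general polytope constraints [18], [19] concern total completion or flow time. To our knowledge, no earlier policy for general interference graphs has a delay factor independent of the spread of deadlines at loads close to one.

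Several of our ingredients are known. Persistent service comes from [9], and priority to short deadlines within a link from [15]. Exponential weights and price-based admission follow [20]. Our normalizers resemble the fixed-share rule [21], applied across timescales, and one step of the analysis is a Carleson-type packing argument. The lower bound embeds a game of the kind used in prediction with expert advice [22].

## III. Problem Model

There are $n$ single-hop links with an interference graph $G$, and a proper coloring of $G$ with $\chi$ colors is given. In each slot $t\ge0$, an independent set of links is active, and each active link can send one packet.

The capacity region $\mathcal P$ is the convex hull of the indicator vectors of independent sets. It contains the vector with all entries $1/\chi$. For $w\ge0$, write
$$\|w\|=\max_{x\in\mathcal P}w\cdot x\ \ge\ \max_i w_i\ \ge\ \frac1n\sum_i w_i .$$

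### A. Jobs

Job $j$ arrives at link $i_j$ at the start of slot $r_j$. It has $s_j$ packets and an integer relative deadline $D_j\ge1$. Its *delay* is the number of slots from $r_j$ through the slot of its last packet. Packets of different jobs may be interleaved, except in Theorem 3.

Let $h_m=2^m$. The *class* of job $j$ is $c_j=\lceil\log_2D_j\rceil$, so $D_j\le h_{c_j}<2D_j$. An upper bound $K$ on the classes is known. It affects the cost of our algorithms but none of their delay bounds. An online scheduler learns of a job only when it arrives.

### B. Worst-case delay guarantee

Throughout, $0<\varepsilon\le1/2$.

**Definition 1 (Feasible traffic).** A job sequence is *feasible at load $\alpha$* if there are rates $x_j(t)\ge0$, supported on $r_j\le t<r_j+D_j$, such that $\sum_t x_j(t)=s_j$ and the vector $x(t)$ of total link rates lies in $\alpha\mathcal P$ for every $t$. We call these rates a *reference schedule*.

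The reference schedule may depend on the entire future. It is used only in the analysis.

**Definition 2 (Delay factor).** A scheduler has *delay factor $\Gamma$ at load $1-\varepsilon$* if, on every sequence feasible at that load, every job $j$ has delay at most $\Gamma D_j$.

## IV. Multi-timescale Dynamic Scheduling Algorithm

The algorithm has one *level* for each $m=0,\dots,K$. Level $m$ protects the jobs of class at most $m$. The constants are
$$\delta=\frac{\varepsilon}{16},\qquad \kappa=\frac{\delta^2}{n},\qquad \eta=\frac1{50n^2},\qquad J=\Big\lceil\log_2\frac4\kappa\Big\rceil .$$

### A. Virtual queues

Let $A_{im}(t)$ be the total size of the jobs of class *at most* $m$ that arrive at link $i$ in slot $t$. Let $y_i(t)$ be the service offered to link $i$. All queues start empty.

**Virtual queue for shaping.** This queue releases at most one packet per slot:
$$a_{im}(t)=\min\{1,B_{im}(t)+A_{im}(t)\},\qquad B_{im}(t+1)=B_{im}(t)+A_{im}(t)-a_{im}(t). \tag{1}$$

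**Virtual queue for delay.** This queue receives the shaped traffic and a persistent demand:
$$Q_{im}(t+1)=\max\Big\{Q_{im}(t)+a_{im}(t)+\frac{\varepsilon}{2\chi}-y_i(t),\,0\Big\}. \tag{2}$$

### B. Dynamic algorithm

Weights are computed in the order $m=K,K-1,\dots,0$:
$$Z_m(t)=1+\sum_{\ell=m+J}^{K}\big(V_\ell(t)+R_\ell(t)\big), \tag{3}$$
$$w_{im}(t)=\eta Z_m(t)\big(e^{\delta Q_{im}(t)/h_m}-1\big),\qquad V_m(t)=\sum_i w_{im}(t). \tag{4}$$
We call $Z_m$ the *normalizer* of level $m$. The variable $R_m$ is a moving average of $V_m$, with $R_m(0)=0$ and
$$R_m(t+1)=R_m(t)+\frac{\kappa}{h_m}\big(V_m(t)-R_m(t)\big). \tag{5}$$

> **Algorithm 1: Scheduling in slot $t$**
>
> 1. *Weights.* Compute (3), (4) and $W_i(t)=\sum_m w_{im}(t)$.
> 2. *Link scheduling.* Activate an independent set whose indicator $y(t)$ satisfies
> $$W(t)\cdot y(t)\ge(1-\delta)\|W(t)\|. \tag{6}$$
> 3. *Job transmission.* Each active link sends a packet of its lowest waiting class, if it has one.
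> 4. *Update.* Apply (1), (2) and (5).

**Remark.** An urgent queue must be able to outweigh all slower queues, however many levels there are. It must not do so while nearly empty, since the slower jobs would then lose their chances of concurrent transmission. The normalizer balances these needs by measuring level $m$ in units of the total weight of the much slower levels. The gap $J$ keeps this unit almost constant over $h_m$ slots, and the averages $R_\ell$ retain the effect of recent weights.

### C. CSMA version

Suppose sizes are at most $s^{max}$. As in [4], group the slots into super slots of length $T$. Each super slot acts as one slot of Algorithm 1, with sizes measured in units of $T$ packets.

During the first $T_0$ slots, the links send no data. They run the CSMA update of [3], [4] with fixed activation probabilities
$$\frac{e^{\theta_i}}{1+e^{\theta_i}},\qquad \theta_i=\frac{3n}{\delta}\cdot\frac{W_i}{\max_k W_k},$$
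taking $\theta=0$ if $W=0$. The resulting schedule is held for the rest of the super slot.

Each active link sends whole jobs in order of class until the next one does not fit. Jobs that wait too long are dropped at super slot boundaries. Appendix D specifies $T_0$, the credited service and the dropping age.

### D. Computation/communication complexities

A slot of Algorithm 1 takes $O(n(K+1))$ real arithmetic operations and one solution of (6). For fixed $\varepsilon$, the latter takes polynomial time on line graphs, perfect graphs and planar graphs. It is NP-hard in general, in keeping with [8].

The normalizers require $K+1$ network-wide sums. The CSMA version needs these sums and $\max_kW_k$ once per super slot.

## V. Performance Analysis

**Lemma 1 (Bounded queue lengths).** *Suppose the traffic is feasible at load $1-\varepsilon$ and every $y(t)\in\mathcal P$ satisfies (6). Sizes and service may be fractional. Then, for all $i,m,t$,*
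$$B_{im}(t)\le h_m,\qquad Q_{im}(t)\le Ch_m,\qquad\text{where } C=\frac{80}{\varepsilon}\ln\frac{112n}{\varepsilon}.$$

The constant $C$ is the same at every level and does not depend on $K$. The proof uses a drift inequality derived in Appendix A and is completed in Appendix B.

**Theorem 1 (Worst-case delay guarantee).** *On every $\chi$-colored interference graph with $n$ links, and for every $K$, Algorithm 1 has delay factor*
$$\Gamma=\frac{322\,\chi}{\varepsilon^2}\ln\frac{112n}{\varepsilon}$$
*at load $1-\varepsilon$.*

This follows from Lemma 1 by a busy-period argument, given in Appendix C.

**Theorem 2 (Order-optimality).** *Let $\varepsilon\le1/128$, and let $\chi\ge4$ and $n\ge(\chi/\varepsilon)^{12}$ be integers. There is a $\chi$-colorable graph with $n$ links on which, for sufficiently large $K$, no online scheduler has delay factor $10^{-6}\chi\varepsilon^{-2}\ln n$ at load $1-\varepsilon$. This holds even if all deadlines are at least $n$.*

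*Proof.* First let $1/\varepsilon\ge128$ be an integer. Take $k\ge1$ and an even $N\ge\varepsilon^{-4}$. We construct a $(3k+1)$-colorable graph with at most $2kN^2$ links on which any delay factor $\Gamma\ge1$ satisfies
$$\Gamma\ge\frac{k\ln N}{12288\,\varepsilon^2}. \tag{7}$$

*The graph.* A gadget has $N$ pairwise non-interfering *data links*. For each pair $a,b$ of them, add three new *auxiliary links* $u,v,w$ that form the 5-cycle $a,u,v,b,w$. The gadget is 3-colorable: use one color for the data links, one for all $u$ and $w$, and one for all $v$.

Take gadgets $H_1,\dots,H_k$ and a single link $H_0$. Let any two links in different $H_g$ interfere.

*Epochs.* Fix a scheduler with delay factor $\Gamma$, and let $p\ge n$ be a multiple of $1/\varepsilon$. Put $\theta=512\varepsilon$ and $L=\ln N/(2\theta)$, so that $L\ge2$.

For $g=0,\dots,k$ we define a *$g$-epoch*. This is an adaptive way to release jobs on $H_0,\dots,H_g$ during an interval of bounded length, starting at any time. It has two properties:

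1. A reference schedule at load $1-\varepsilon$ finishes these jobs on time and within the interval.
2. The scheduler leaves all of $H_0,\dots,H_g$ inactive in at most a fraction $\iota_g=2\varepsilon-gL/(6\Gamma)$ of the interval.

The second property forces $\iota_k\ge0$, which is (7). Every prefix of the construction will be feasible, so the scheduler's guarantee applies throughout.

We use the following observation twice. Suppose an interval is divided into blocks of $D$ slots, and a link receives a job of size at most $p$ and deadline $D$ at the start of each block. Then at most $\Gamma$ of these jobs, and hence at most $\Gamma p$ packets, remain at the end of the interval.

In a 0-epoch, $H_0$ receives a job of size $(1-\varepsilon)p$ and deadline $p$ every $p$ slots, for $\lceil\Gamma/\varepsilon\rceil p$ slots. By the observation, it is active in at least a fraction $1-2\varepsilon$ of them.

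For $g\ge1$, choose a multiple $h$ of $3p$ that exceeds both $3\Gamma p/\varepsilon$ and the maximum length of a $(g-1)$-epoch. A $g$-epoch consists of a game on $H_g$, a closing step and a waiting period.

*The game.* The game proceeds in steps of $h$ slots. A *data job* has size $(1-\varepsilon)h/3$ and deadline $2h$. At the start of each step, release enough data jobs that the reference schedule has exactly two pending on each data link.

Each data link has a score $d_a$, initially zero. Sort the data links by decreasing score and match them in consecutive pairs. Every $3p$ slots, each auxiliary link of a matched pair receives a job of size $(1-\varepsilon)p$ and deadline $3p$.

On a matched pair, the reference schedule gives weight $(1-\varepsilon)/3$ to each of
$$\{u,w\},\ \{a,v\},\ \{a,b\},\qquad\text{or to each of}\qquad \{v,w\},\ \{b,u\},\ \{a,b\}.$$
Both choices serve the auxiliary jobs on time. The first serves two data jobs of $a$ and one of $b$, and the second does the reverse. Different matched pairs do not interfere. Serving the oldest data job first meets all data deadlines.

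The arrivals during a step do not reveal which choice was made. We therefore choose after the step, in favor of the link that the scheduler activated less often.

Let $X_a$ be the reference service of $a$ in the step, and $Y_a$ the number of slots in which the scheduler activates $a$. Let $I$ be the number of slots in which all of $H_g$ is inactive. Add
$$\Delta_a=(X_a-Y_a-I)/h$$
to the score of $a$.

By the observation, the three auxiliary links of a pair have at least $(1-2\varepsilon)h$ activations in total. At most two links of a 5-cycle are active together, so
$$Y_a+Y_b\le2(h-I)-(1-2\varepsilon)h .$$
Since $X_a+X_b=(1-\varepsilon)h$, we get $\Delta_a+\Delta_b\ge-3\varepsilon$. Our choice of the favored link gives $|\Delta_a-\Delta_b|\ge(1-\varepsilon)/3\ge1/4$. As $\cosh z\ge e^{z^2/4}$ for $|z|\le1$,
$$e^{\theta\Delta_a}+e^{\theta\Delta_b}\ge2e^{-3\theta\varepsilon/2}\cosh(\theta/8)\ge2e^{256\varepsilon^2}. \tag{8}$$

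The game stops when some score reaches $L$. Until then, each term of $\Psi=\sum_ae^{\theta d_a}$ is less than $\sqrt N$. Because the pairs are consecutive in sorted order, twice the sum of their smaller terms is at least $\Psi-\sqrt N$.

Initially $\Psi=N$, and $\sqrt N\le\varepsilon^2N$. By (8), each step therefore multiplies $\Psi$ by at least $e^{256\varepsilon^2}(1-\varepsilon^2)>1$. Since $\Psi<N^{3/2}$ while the game continues, the game has bounded length.

Let $I_{tot}$ be the sum of $I$ over the game. When it stops, some data link $a$ has at least $Lh+I_{tot}$ unsent packets. The scheduler must send them within the next $2\Gamma h$ slots.

*Closing and waiting.* The closing step lasts $h$ slots and releases nothing. The reference schedule uses it to finish its data jobs. The waiting period then repeats $(g-1)$-epochs until its length $\ell$ reaches $2\Gamma h$. Thus $\ell\le3\Gamma h$.

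During these two parts, at most $h+\iota_{g-1}\ell$ slots have $H_0,\dots,H_{g-1}$ all inactive. Link $a$ must use at least $Lh+I_{tot}$ of those slots. The game itself has at most $I_{tot}$ slots with $H_0,\dots,H_g$ all inactive. The number of such slots in the whole epoch is therefore at most
$$h+\iota_{g-1}\ell-Lh\ \le\ \iota_{g-1}\ell-Lh/2\ \le\ \iota_g\ell .$$
Hence $\iota_g\ge0$, and the second property follows because the epoch is longer than $\ell$. This proves (7). All deadlines used are at least $p$ and are bounded in advance, which determines $K$.

For the stated parameters, replace $\varepsilon$ by $1/\lfloor1/\varepsilon\rfloor\in[\varepsilon,1.01\varepsilon]$. Take $k=\lfloor(\chi-1)/3\rfloor\ge\chi/6$, and let $N$ be the largest even integer at most $n^{1/3}$. Then $N\ge\max\{\varepsilon^{-4},n^{1/4}\}$ and $2kN^2\le n$. After adding isolated links, (7) gives $\Gamma>10^{-6}\chi\varepsilon^{-2}\ln n$. ∎

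Theorem 2 also covers randomized schedulers whose guarantee holds almost surely. There are countably many finite inputs, so some choice of the random bits works for all of them.

**Theorem 3 (CSMA with consecutive transmission).** *Let $0<\beta<1$. Suppose the traffic is feasible at load $1-\varepsilon$, has sizes at most $s^{max}$, and is fixed independently of the protocol's random choices. There is $T_0=T_0(G,\varepsilon)$ such that, with $T=\lceil3(T_0+s^{max})/\delta\rceil$, the protocol of Sec. IV-C delivers or drops each job $j$ within*
$$O\Big(\frac{\chi}{\varepsilon^2}\log\frac{n}{\varepsilon\beta}\Big)\cdot(D_j+T)$$
*slots. Each job is dropped with probability at most $\beta$.*

The proof is in Appendix D. The value $T_0$ is a mixing time and may be exponential in a power of $n$. Some dependence on $s^{max}$ is unavoidable, since an urgent job may arrive just after a long transmission starts.

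**Theorem 4 (Utility-optimality under overload).** *Let job $j$ earn $\nu_js_j$ if it is fully delivered, where $\nu_j\in[1,\nu^{max}]$ is revealed on arrival. For any finite job sequence, let $\mathrm{OPT}$ be the largest value of a subset that is feasible at load 1. There is an online algorithm, using maximum-weight independent sets, that admits or rejects each job on arrival and earns at least $(1-\varepsilon)\mathrm{OPT}$. It delivers every admitted job within*
$$O\Big(\frac{\chi}{\varepsilon^2}\log(1+\nu^{max})\Big)\cdot\Big(D_j+\frac1\varepsilon\Big)$$
*slots.*

Here the job values supply a fixed unit for the weights, so normalizers are unnecessary. Appendix E gives the algorithm and its proof.

**Remark** (*the cost of non-uniform deadlines*). If all jobs have one deadline $D\ge n$, the delay factor is $O(1/\varepsilon)$ on every graph. Collect arrivals in batches of $T=\lceil2D/\varepsilon\rceil$ slots. The work in a batch lies in $(1-\varepsilon)(T+D)\mathcal P$, and a basic solution of the covering linear program uses at most $n$ independent sets. After rounding up, the batch takes at most $(1-\varepsilon)(T+D)+n\le T$ slots.

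In the range of Theorem 2, allowing different deadlines raises the worst-case factor to $\Theta(\chi\varepsilon^{-2}\log n)$. By Theorem 1, spreading the deadlines further cannot increase this order.

## VI. Conclusion and Remarks

With interleaved packets, an online wireless scheduler can operate at any load below the clairvoyant limit and still serve each job on the timescale of its own deadline. For large networks and small $\varepsilon$, the best worst-case delay factor is $\Theta(\chi\varepsilon^{-2}\log n)$.

Our lower bound uses graphs of large degree, and we do not know whether $\log n$ is necessary at bounded degree. It also remains open whether carrier sensing alone can replace the network-wide normalizers, and whether the result extends to multi-hop jobs.

## Appendix A: Derivation of the Drift Inequality

For $t<0$, and for levels above $K$, set all queues, weights and averages to zero and the normalizers to one. Levels above $K$ contribute nothing to the sums below. We omit the argument $t$ when it is clear.

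**Lemma 2 (Slow normalizers).** *For all $m\ge0$ and all $t$,*
$$|Z_m(t+1)-Z_m(t)|\le\frac{\kappa}{2h_m}Z_m(t).$$

*Proof.* We use downward induction on $m$. For $m>K-J$, the normalizer is constant. Otherwise take $m+J\le\ell\le K$ and write $V_\ell=Z_\ell g_\ell$.

Each $Q_{i\ell}$ changes by at most 2 in a slot. Since $n\eta\le1$, the change in $g_\ell$ is at most $3\delta(g_\ell+1)/h_\ell$. The induction hypothesis, which also gives $Z_\ell(t+1)\le2Z_\ell$, yields
$$|V_\ell(t+1)-V_\ell|\le\frac{\kappa V_\ell}{2h_\ell}+\frac{6\delta(V_\ell+Z_\ell)}{h_\ell}.$$
By (5), $R_\ell$ changes by at most $\kappa(V_\ell+R_\ell)/h_\ell$.

Now $V_\ell+R_\ell+Z_\ell\le Z_m$ and $3\kappa/2+6\delta\le1$. Hence $V_\ell+R_\ell$ changes by at most $Z_m/h_\ell$. Summing over $\ell\ge m+J$ gives at most $2^{1-J}Z_m/h_m\le\kappa Z_m/(2h_m)$. ∎

**The Lyapunov function.** Fix a reference schedule. Let $b_{im}(t)$ be the work of class at most $m$ on link $i$ that arrived before slot $t$ and that the reference schedule has not yet served. It finishes this work within $h_m$ slots, so $b_{im}\le h_m$.

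The shaping queue has the same input and serves at the maximum possible rate. Induction on $t$ therefore gives $B_{im}\le b_{im}\le h_m$, which is the first bound of Lemma 1. Define
$$e_{im}=b_{im}-B_{im}\in[0,h_m],\qquad q_{im}=Q_{im}-e_{im},\qquad z=x+\frac{\varepsilon}{2\chi}\mathbf 1 .$$
By convexity, $z\in(1-\varepsilon/2)\mathcal P=(1-8\delta)\mathcal P$.

The increment of $e_{im}$ is $a_{im}$ minus the reference rate of classes at most $m$ on link $i$. Thus (2) implies
$$q_{im}(t+1)\le\max\{q_{im}+z_i-y_i,0\}. \tag{9}$$

Let $F(u)=e^u-1-u$ for $u\ge0$, and $F(u)=0$ otherwise. Put
$$\Phi_m=\frac{\eta Z_mh_m}{\delta}\sum_iF\Big(\frac{\delta q_{im}}{h_m}\Big),\qquad E_m=\frac{\delta\eta Z_m}{h_m}\Big(n+\sum_ie_{im}\Big).$$
Since $0\le F\le F'$ and $q_{im}\le Q_{im}$,
$$0\le\Phi_m\le h_mV_m/\delta. \tag{10}$$

**Lemma 3 (Drift inequality).** *Fix $M\ge1$, and let $\gamma=\delta/n$ and $\lambda=3\kappa/(2h_M)$. Write $\Phi=\sum_{m<M}\Phi_m$, $V^{<}=\sum_{m<M}V_m$ and $V^{\ge}=\sum_{m\ge M}V_m$. Then*
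$$\Phi(t+1)-(1-\lambda)\Phi(t)\le-2\gamma V^{<}+V^{\ge}+2\sum_{m<M}E_m. \tag{11}$$

*Proof.* For $t<0$ the left side is zero and the right side is nonnegative. Let $t\ge0$, and put $\hat w_{im}=\eta Z_mF'(\delta q_{im}/h_m)$. We have
$$\hat w_{im}+\eta Z_m\ge(w_{im}+\eta Z_m)(1-\delta e_{im}/h_m),$$
and therefore
$$(1-\delta)w_{im}-\delta\eta Z_me_{im}/h_m\le\hat w_{im}\le w_{im}. \tag{12}$$

For $|v|\le\delta$, Taylor's formula gives $F(u+v)\le F(u)+vF'(u)+v^2(F'(u)+1)$. Let $\tilde\Phi_m$ be $\Phi_m(t+1)$ computed with the old normalizer $Z_m(t)$. Using (9), (12) and $(z_i-y_i)^2\le\min\{1,z_i+y_i\}$,
$$\begin{aligned}
\tilde\Phi_m-\Phi_m&\le\sum_i\Big[\hat w_{im}(z_i-y_i)+\frac{\delta}{h_m}(\hat w_{im}+\eta Z_m)(z_i-y_i)^2\Big]\\
&\le\sum_iw_{im}\big[(1+\delta)z_i-(1-2\delta)y_i\big]+E_m .
\end{aligned}\tag{13}$$
By Lemma 2, (10) and (13), updating the normalizer adds at most
$$\frac{\kappa}{2h_m}\tilde\Phi_m\le\frac{\kappa}{2h_m}\Big(\frac{h_mV_m}{\delta}+2V_m+E_m\Big)\le\gamma V_m+E_m. \tag{14}$$

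Let $W_i^{<}=\sum_{m<M}w_{im}$. Condition (6) gives $W^{<}\cdot y\ge(1-\delta)\|W^{<}\|-V^{\ge}$. Also, $W^{<}\cdot z\le(1-8\delta)\|W^{<}\|$. Hence
$$W^{<}\cdot\big[(1+\delta)z-(1-2\delta)y\big]\le-4\delta\|W^{<}\|+V^{\ge}\le-4\gamma V^{<}+V^{\ge}. \tag{15}$$
Finally, (10) gives $\lambda\Phi\le\gamma V^{<}$. Summing (13) and (14) over $m<M$ and applying (15) proves (11). ∎

## Appendix B: Proof to Lemma 1

It remains to bound $Q_{im}(\tau)$ for a fixed level $m\le K$ and time $\tau$. Take $M=m+J$ in Lemma 3, and define the discounted sum
$$\langle f\rangle=\sum_{t<\tau}(1-\lambda)^{\tau-1-t}f(t).$$
For $f$ bounded on $t\le\tau$, telescoping gives
$$\big\langle f(t+1)-(1-\lambda)f(t)\big\rangle=f(\tau). \tag{16}$$

**Step 1: the normalizers.** Write $\kappa_\ell=\kappa/h_\ell$. Applying (16) to (5) gives
$$R_\ell(\tau)=\kappa_\ell\langle V_\ell\rangle+(\lambda-\kappa_\ell)\langle R_\ell\rangle .$$

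For $\ell<M$ we have $\lambda\le3\kappa_\ell/4$, so $\langle R_\ell\rangle\le4\langle V_\ell\rangle$. Since $Z_0\le Z_m+\sum_{\ell<M}(V_\ell+R_\ell)$,
$$\langle Z_0\rangle\le\langle Z_m\rangle+5\langle V^{<}\rangle. \tag{17}$$

For $\ell\ge M$ we have $\lambda\ge3\kappa_\ell/2$, so $\langle V_\ell+R_\ell\rangle\le2h_\ell R_\ell(\tau)/\kappa$. Lemma 2 and (16) also give $\langle Z_M\rangle\le h_MZ_M(\tau)/\kappa$. Since $Z_m=Z_M+\sum_{\ell=M}^{M+J-1}(V_\ell+R_\ell)$, we obtain
$$\langle Z_m\rangle\le\frac{4^Jh_m}{\kappa}Z_m(\tau). \tag{18}$$

**Step 2: the error terms.** Bounding each $E_\ell$ separately would lose a factor equal to the number of levels. We instead charge the errors to the service given by the reference schedule.

Let $\xi_c(t)$ and $\bar b_c(t)$ be its total rate and total backlog in class exactly $c$. Then
$$\sum_c\xi_c(t)\le n,\qquad \bar b_c(t)\le\sum_{t'=t}^{t+h_c-1}\xi_c(t'),\qquad \sum_ie_{i\ell}\le\sum_{c\le\ell}\bar b_c .$$
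Since $Z_\ell$ is nonincreasing in $\ell$,
$$\sum_{\ell<M}E_\ell\le2\delta\eta\Big(nZ_0+\sum_{c<M}\frac{Z_c\bar b_c}{h_c}\Big). \tag{19}$$

Put $\hat Z_c(t)=(1-\lambda)^{\tau-1-t}Z_c(t)$. For $c<M$, Lemma 2 shows that $\ln\hat Z_c$ changes by at most $3\kappa/h_c$ per slot. Thus $\hat Z_c$ changes by a factor of at most 2 over $2h_c$ slots.

Substitute the bound on $\bar b_c$ and exchange the sums over $t$ and $t'$. A slot $t'<\tau$ contributes at most $2\xi_c(t')\hat Z_c(t')$. At most $h_c$ slots $t'\ge\tau$ occur, and each contributes at most $n\max_{\tau-h_c\le t<\tau}\hat Z_c(t)$. Using $\hat Z_c\le\hat Z_0$,
$$\Big\langle\frac{Z_c\bar b_c}{h_c}\Big\rangle\le2\sum_{t<\tau}\xi_c(t)\hat Z_0(t)+2n\sum_{t=\tau-2h_c}^{\tau-h_c-1}\hat Z_0(t).$$
The ranges of the last sum are disjoint for different $c$. The total over $c<M$ is therefore at most $4n\langle Z_0\rangle$. With (19),
$$2\sum_{\ell<M}\langle E_\ell\rangle\le20\delta\eta n\langle Z_0\rangle=\frac{2\gamma}{5}\langle Z_0\rangle. \tag{20}$$

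**Step 3: the queue bound.** Apply (16) to (11), and use (20), (17) and $V^{\ge}\le Z_m$. The terms in $\langle V^{<}\rangle$ cancel, leaving
$$\Phi_m(\tau)\le\Phi(\tau)\le2\langle Z_m\rangle. \tag{21}$$
Now use (18), divide by $\eta Z_m(\tau)h_m/\delta$, and recall that $2^J<8/\kappa$:
$$F\Big(\frac{\delta q_{im}(\tau)}{h_m}\Big)\le\frac{2\cdot4^J\delta}{\kappa\eta}\le6400\Big(\frac n\delta\Big)^5 .$$
Since $e^u\le2F(u)+2$ and $Q_{im}\le q_{im}+h_m$, it follows that $e^{\delta Q_{im}(\tau)/h_m}\le(7n/\delta)^5$. This is $Q_{im}(\tau)\le Ch_m$. ∎

## Appendix C: Proof to Theorem 1

Suppose job $j$, of class $m$ on link $i$, is unfinished at the start of slot $t_1>r_j$. Let $t_0\le r_j$ be the last slot up to $r_j$ at whose start the link held no earlier work of class at most $m$.

Such work is waiting at the end of each of the slots $t_0,\dots,t_1-1$. By the priority rule, all service offered in these slots goes to such work, and all of that work arrived in these slots. Hence $\sum y_i\le\sum A_{im}$ over this interval. Summing (1) and (2) gives
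$$\frac{\varepsilon}{2\chi}(t_1-r_j)\le\sum_{t=t_0}^{t_1-1}\Big(A_{im}(t)+\frac{\varepsilon}{2\chi}-y_i(t)\Big)\le Q_{im}(t_1)+B_{im}(t_1). \tag{22}$$
By Lemma 1 and $h_m<2D_j$, the delay of job $j$ is at most
$$1+\frac{4\chi(C+1)}{\varepsilon}D_j\le\frac{322\,\chi}{\varepsilon^2}\ln\Big(\frac{112n}{\varepsilon}\Big)D_j .\qquad∎$$

## Appendix D: Proof to Theorem 3

**Rescaling.** Treat a job as arriving at the start of the next super slot, with size $s_j/T$ and deadline $\lceil D_j/T\rceil+1$. Average the reference schedule over each super slot and postpone it by one super slot. This shows that the rescaled traffic is feasible at the same load. Classes now refer to the rescaled deadlines.

If the held schedule is $S$, credit the service
$$y=\Big(1-\frac{T_0+s^{max}}{T}\Big)\mathbf 1_S\ \ge\ (1-\delta/3)\mathbf 1_S .$$
If an eligible job of class at most $m$ is still waiting on link $i$ at the end of a super slot, that link has sent at least $y_i$ units of such work. Thus (22) remains valid. Dropping jobs does not affect its derivation, and we leave the virtual queues unchanged when a job is dropped.

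**Expected weight.** We use the following result of [3], also proved in [4]. If every link has positive probability of being in the control schedule, the CSMA chain is irreducible and aperiodic. Its stationary law on independent sets is $\pi(S)\propto\exp(\theta\cdot\mathbf 1_S)$.

The sum of $\mathbb E_\pi[\theta\cdot\mathbf 1_S]$ and the entropy of $\pi$ is the logarithm of the normalizing constant, which is at least $\|\theta\|$. The entropy is at most $n$. For $W\ne0$ we have $\|\theta\|\ge3n/\delta$, so
$$\mathbb E_\pi[W\cdot\mathbf 1_S]\ge(1-\delta/3)\|W\|.$$

All $\theta_i$ lie in $[0,3n/\delta]$. From any state, the chain is at the empty schedule after $n$ updates with probability bounded below in terms of $G$ and $\varepsilon$. By Doeblin's argument, some $T_0(G,\varepsilon)$ brings it within total variation distance $\delta/3$ of $\pi$, for every starting state and every $\theta$. The conditional mean $\bar y(t)$ of $y(t)$ given the past therefore satisfies (6).

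**Queue tails.** In Appendix A, condition (6) was used only in (15). So (11) holds with the additional term
$$\psi(t)=(1-2\delta)\,W^{<}(t)\cdot(\bar y(t)-y(t)),$$
which has conditional mean zero.

Let $X(\tau)=\langle\psi\rangle$ and $Y(\tau)=\langle Z_m\rangle$, with the sums ending before $\tau$. Inequality (21) becomes
$$0\le\Phi_m(\tau)\le\zeta(\tau)Y(\tau),\qquad \zeta=2+X/Y .$$
The value $Y(\tau+1)=(1-\lambda)Y(\tau)+Z_m(\tau)$ is known before $y(\tau)$ is drawn. With $g=Z_m(\tau)/Y(\tau+1)$, we thus have
$$\mathbb E[\zeta(\tau+1)\mid\text{past}]=(1-g)\zeta(\tau)+2g .$$

By (18), $g\ge\kappa/(2\cdot4^Jh_m)$. By the slow variation in Step 2 of Appendix B, each of the last $h_m$ terms of $Y(\tau+1)$ is at least $Z_m(\tau)/2$, so $g\le2/h_m$. Since $\zeta(0)=2$ and $\zeta\ge0$, induction gives $\mathbb E\zeta(\tau)\le8\cdot4^J/\kappa$.

Repeating Step 3 of Appendix B now yields
$$\mathbb E\,e^{\delta Q_{im}(\tau)/h_m}\le\Lambda=(n/\varepsilon)^{O(1)}$$
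for all $i,m,\tau$.

**Dropping.** Let $C_\beta=\delta^{-1}\ln(\Lambda/\beta)$. Drop a class-$m$ job that is still waiting $\lfloor2\chi(C_\beta+1)h_m/\varepsilon\rfloor+1$ super slots after its rescaled arrival. By (22), this requires $Q_{im}>C_\beta h_m$ at that fixed time. Markov's inequality bounds the probability by $\beta$. The delay bound follows from $Th_m=O(D_j+T)$. ∎

## Appendix E: Proof to Theorem 4

In this appendix let $T=\lceil7/\varepsilon\rceil$ and $\delta=1/T$. Reject all jobs with $s_j>D_j$, since they belong to no feasible subset. Rescale the others as in Appendix D, so that $s_j\le h_{c_j}$ in the new units.

**The algorithm.** Keep queues $Q_{im}$, initially zero, and the potential
$$\Psi=\sum_{i,m}\int_0^{Q_{im}}\big(e^{\delta v/h_m}-1\big)\,dv .$$
At the start of a super slot, let $W_i$ be the decrease in $\Psi$ that would result from lowering every queue of link $i$ by 1, stopping at zero. Choose an independent set $S$ of maximum weight. Lower the queues of its links by $1-\delta$, again stopping at zero.

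The set $S$ transmits in the first $T-1$ slots. The last slot goes to the color classes in rotation. Links send their lowest waiting class first.

When job $j$ arrives, let $s_j\pi_j$ be the increase in $\Psi$ that would result from adding $s_j$ to $Q_{i_jm}$ for every $m\ge c_j$. Admit the job, and make these additions, if and only if $\pi_j\le\nu_j$. It becomes eligible in the next super slot.

**Delay.** Admission requires $e^{\delta Q_{im}/h_m}-1\le\nu^{max}$ for every queue that is increased. Hence
$$Q_{im}\le Q_m^{max}:=h_m\big(1+\delta^{-1}\ln(1+\nu^{max})\big).$$
Consider a busy period of $\ell$ super slots for classes at most $m$ on link $i$, as in Appendix C. The work that becomes eligible during it exceeds the service credited through $S$ by at most $Q_m^{max}$. The rotation supplies a further $\delta\lfloor\ell/\chi\rfloor$ units. Thus $\delta\lfloor\ell/\chi\rfloor\le Q_m^{max}$, which gives the stated delay.

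**Value.** Let $\mathcal O$ be an optimal subset, with its reference schedule. Suppose a job $j\in\mathcal O$ of class $c$ finds queue lengths $Q^0_m$ on its link. Put $\omega_m=e^{\delta(Q_m^0+h_c)/h_m}$, so that $\pi_j\le\sum_{m\ge c}(\omega_m-1)$.

At the start of any super slot in which the reference schedule serves $j$, we have $Q_{i_jm}-1\ge Q_m^0-h_c$. Therefore
$$W_{i_j}\ge\sum_{m\ge c}\Big[\omega_m\Big(1-\frac{2\delta h_c}{h_m}\Big)-1\Big]\ge(1-2\delta)\pi_j-4\delta .$$

The integrand of $\Psi$ is increasing, so each super slot lowers $\Psi$ by at least $(1-\delta)\|W\|\ge(1-\delta)W\cdot x$. The total decrease cannot exceed the total increase. With $\alpha=(1-\delta)(1-2\delta)$, this gives
$$\sum_{j\text{ admitted}}s_j\pi_j\ge\sum_{j\in\mathcal O}s_j(\alpha\pi_j-4\delta).$$
The admission rule also gives
$$\sum_{j\text{ admitted}}s_j(\nu_j-\pi_j)=\sum_js_j\max\{\nu_j-\pi_j,0\}\ge\alpha\sum_{j\in\mathcal O}s_j(\nu_j-\pi_j).$$
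Add the two inequalities and use $\nu_j\ge1$. The admitted value is at least $(\alpha-4\delta)\mathrm{OPT}\ge(1-7\delta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. ∎
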